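\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmax}{\rho^{\max}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\LARGE \bf Exact Conditions for Decentralized Control of Self-Interested Agents\\ under Local Signal Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bottom-up control under signal temporal logic tasks, each agent pursues its own task, which may depend on the other agents. We determine when this suffices for the prescribed performance law of Lindemann and Dimarogonas. The agents are fully actuated and have no input bounds. Each task is a smooth concave specification of a local output, and the outputs together form a coordinate system. We prove that the law satisfies all such tasks under all bounded disturbances if and only if an interaction matrix is a block P-matrix at every state. For linearly coupled isotropic agents, the condition depends on the dimension of the workspace. It is a bound on the real structured singular value on a line, a bound on the complex one in the plane, and diagonal stability in high dimension. Strictly beyond the threshold, no static barrier law with a regular boundary point works for all orientations of the agents' frames. With a shared frame, the weaker one-dimensional condition suffices in every dimension.
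\end{abstract}

\section{Introduction}

Temporal logic tasks can be given to a team of agents top-down, by splitting a global task, or bottom-up, by assigning local tasks independently. Lindemann and Dimarogonas \cite{LD} proposed a bottom-up feedback design for signal temporal logic (STL) \cite{MN}. Building on \cite{LVD,BR14}, each agent keeps the robustness of its task inside a funnel by moving along the gradient of that robustness. It uses the states of the agents that occur in its task, but knows nothing about their tasks. We call this the \emph{self-interested law}. It is proved correct in \cite{LD} when agents linked by dependencies all have the same task. For different tasks it is used as a first attempt, and a repair scheme reacts to \emph{critical events}, at which a funnel boundary is reached. This leaves the basic question of the bottom-up approach open: when is it enough that every agent looks after its own task?

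Later work has restricted the dependencies or added coordination. Different formulas are assigned to disjoint groups of agents in \cite{LD20}, and the task graph is assumed acyclic in \cite{Liu,March,Zacc}. Cycles are allowed in \cite{Meh}, where the constraints need only hold in the long run and are met by distributed optimization. Outside STL, funnel controllers with several outputs are typically analyzed under a sign-definite gain matrix \cite{BIR}, a diagonal Lyapunov certificate \cite{BR17}, or symmetric diffusive coupling \cite{LST}. All of these conditions are sufficient. We are not aware of an exact one.

In this paper, we give an exact condition for fully actuated agents without input bounds. First, for arbitrary smooth tasks, we show that critical events occur only at \emph{standoffs}. At such a point, the agents on their funnel boundaries can push in such proportions that none of them gains. Conversely, every minimal standoff with independent gradients produces critical events (Theorems \ref{thm:1} and \ref{thm:2}). Second, we consider concave tasks on local outputs that together form a coordinate system. Such tasks never conflict, so any failure is due to the controller. The self-interested law succeeds for all tasks and all bounded disturbances if and only if a block P-matrix condition holds at every state (Theorem \ref{thm:3}). Third, for linearly coupled isotropic agents in $\R^n$ this condition reads $\mu_n<1$, where $\mu_1$ and $\mu_2$ are real and complex structured singular values. For every $n$, some network works in $\R^n$ and fails in $\R^{n+1}$ (Theorem \ref{thm:4}). Such a network is not diagonally stable. Fourth, if $\mu_n>1$, then every family of static local laws with a regular wall (Definition \ref{def:wall}) fails for some orientations of the agents' frames, while $\mu_1<1$ suffices if the frame is shared (Theorem \ref{thm:5}). We also show by an example that the repair scheme of \cite{LD} need not terminate.

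Several ingredients are borrowed. The absence of standoffs is a state-dependent version of the completely-S condition for oblique reflection \cite{BE,TW}, which also governs boundedness of Lotka--Volterra systems \cite{HS}. The proof of Theorem \ref{thm:1} considers a maximal set of constraints that are approached together, an idea used for undirected scalar networks in \cite{LST}. The links between P-matrices, structured singular values, and diagonal stability are known in matrix theory \cite{Rump,BBP,Kra,Tro}. Our contribution is to show that these notions decide exactly whether the nonlinear closed loop keeps its funnels. A shared compass is known to relax conditions for agreement \cite{MSJ}.

Section \ref{sec:pre} collects preliminaries and Section \ref{sec:prob} states the problem. Section \ref{sec:sol} contains the results and their proofs. Examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

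\section{Preliminaries}
\label{sec:pre}

Vector norms are Euclidean. Inequalities between vectors, including strict ones, hold in every entry. The principal submatrix of $R$ with index set $J$ is $R_J$. A vector $z\in\R^{nM}$ has blocks $z_1,\dots,z_M\in\R^n$, and $(Lz)_i:=\sum_jL_{ij}z_j$ for $L\in\R^{M\times M}$. Gradients with respect to $x$ and $x_i$ are written $\nabla$ and $\nabla_i$.

\begin{definition}[Block P-Matrix \cite{HM}]
A matrix $\Gamma\in\R^{nM\times nM}$ is a block P-matrix if for every $z\neq0$ there is an $i$ with $z_i^T(\Gamma z)_i>0$.
\end{definition}

For $n=1$ these are the P-matrices, i.e., the matrices whose principal minors are all positive \cite{CPS}. We need two facts on linear inequalities.

\begin{lemma}[Ville's Theorem \cite{CPS}]\label{lem:ville}
For a real matrix $A$, either $A\lambda\le0$ for some nonzero $\lambda\ge0$, or $\omega^TA>0$ for some $\omega>0$, but not both.
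\end{lemma}

Call a nonempty index set $J$ \emph{blocking} for a square matrix $R$ if $R_J\lambda\le0$ for some nonzero $\lambda\ge0$. Call it \emph{strictly blocking} if $R_J\lambda<0$ for some $\lambda\ge0$. Minimality refers to set inclusion. Neither property changes if rows or columns of $R$ are multiplied by positive numbers.

\begin{lemma}\label{lem:min}
If $J$ is a minimal blocking set, then 1) $\omega^TR_J<0$ for some $\omega>0$, or 2) $R_J\lambda=0$ for some $\lambda>0$. If $J$ is a minimal strictly blocking set, then 1) holds.
\end{lemma}
\begin{proof}
Take $\lambda$ as in the definition. Minimality gives $\lambda>0$. If 1) fails, Lemma \ref{lem:ville} for $-R_J$ gives a nonzero $\lambda'\ge0$ with $R_J\lambda'\ge0$. Scale $\lambda'$ so that $\lambda-\lambda'$ is nonnegative and has a zero entry. Since $R_J(\lambda-\lambda')\le R_J\lambda$, the support of $\lambda-\lambda'$ is a smaller (strictly) blocking set unless it is empty. Hence $\lambda=\lambda'$ and $R_J\lambda=0$. This is 2), and it is impossible in the strict case.
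\end{proof}

\subsection{Local STL Tasks}

There are $M$ agents with states $x_i\in\R^n$ and dynamics
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x)+g_i(x_i)u_i+w_i(t),
\end{equation}
where $f_i$ includes the dynamic couplings. The disturbance $w$ is measurable and bounded, and its bound is arbitrary.

Agent $i$ has a task $\phi_i=G_{[a_i,b_i]}\psi_i$ (always) or $\phi_i=F_{[a_i,b_i]}\psi_i$ (eventually). The non-temporal formula $\psi_i$ has a robustness function $\rho_i:\R^{nM}\to\R$, in which conjunctions are smoothed as in \cite{LD}. The robustness $\rho^{\phi_i}$ of a trajectory \cite{DM} is the minimum (always) or maximum (eventually) of $\rho_i(x(t))$ over $[a_i,b_i]$. The task is satisfied if $\rho^{\phi_i}>0$. The following is assumed throughout.

\begin{assumption}\label{ass:1}
The maps $f_i$ and $g_i$ are locally Lipschitz, $H_i:=g_ig_i^T$ is everywhere positive definite, and $\rho_i$ is $C^2$.
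\end{assumption}

\subsection{The Self-Interested Law}

The funnel of agent $i$ is
\begin{equation}\label{eq:funnel}
-1<\xi_i(x,t):=\frac{\rho_i(x)-\rmax_i}{\gamma_i(t)}<0,
\end{equation}
where $\gamma_i(t):=(\gamma_i^0-\gamma_i^\infty)\exp(-l_it)+\gamma_i^\infty$ with $\gamma_i^0\ge\gamma_i^\infty>0$ and $l_i\ge0$. Let $t_i^*:=a_i$ for an always-task and $t_i^*\in[a_i,b_i]$ for an eventually-task. The funnel is \emph{admissible} with robustness $r_i$ if it contains the initial state, $0<r_i<\rmax_i<\sup\rho_i$, and $\rmax_i-\gamma_i(t)\ge r_i$ for $t\ge t_i^*$. The parameter rules of \cite{LD} produce such funnels. A trajectory that stays in an admissible funnel has $\rho^{\phi_i}\ge r_i$. The control law of \cite{LD} is
\begin{equation}\label{eq:law}
u_i=\ln\Big(\frac{-\xi_i}{1+\xi_i}\Big)\,g_i^T\nabla_i\rho_i .
\end{equation}

\subsection{Funnel Systems}

Write $q:=(x,t)$. A \emph{funnel system} is an equation
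\begin{equation}\label{eq:fs}
\dot x=f(q)+\sum_{k=1}^K\beta_k(y_k(q))\,d_k(q)+w(t)
\end{equation}
on $\Omega:=\{q: y_k(q)>0\text{ for all }k\}$. The margins $y_k$ are $C^2$, and $f$ and the directions $d_k$ are locally Lipschitz, all on the whole space. The gains $\beta_k:(0,\infty)\to\R$ are locally Lipschitz with $\beta_k(y)\to\infty$ as $y\to0$. Define
\[
R_{kj}(q):=\nabla y_k(q)^Td_j(q),\qquad J(q):=\{k:y_k(q)=0\}.
\]
Thus $R_{kj}$ is the effect of push $j$ on margin $k$.

The closed loop \eqref{eq:sys}, \eqref{eq:law} is a funnel system with $\beta_k=-\ln$. Agent $i$ contributes the margin $1+\xi_i$ with sign $\sigma_i=1$ and the margin $-\xi_i$ with sign $\sigma_i=-1$. The corresponding direction is $\sigma_iH_i\nabla_i\rho_i$ in block $i$ and zero elsewhere. At most one margin of each agent vanishes at a given point. We may hence view $J(q)$ as a set of agents with signs, and then
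\begin{equation}\label{eq:R}
R_{ij}=\frac{\sigma_i\sigma_j}{\gamma_i}\,(\nabla_j\rho_i)^TH_j\nabla_j\rho_j .
\end{equation}

A maximal solution \emph{ends in a critical event} if it is bounded and its lifetime is finite. It then leaves every compact subset of the domain \cite{Sontag}, so it approaches a funnel boundary. We will also use the following observation. A Lipschitz curve $x(t)$ on a compact interval whose graph lies in the domain is a solution for some bounded disturbance, obtained by solving the differential equation for $w$.

\section{Problem Statement}
\label{sec:prob}

A bottom-up design should work whichever tasks the agents receive. To make this precise, we fix the quantity that each task refers to and let the tasks vary.

\begin{assumption}\label{ass:2}
We have $\rho_i(x)=h_i(e_i(x))$, where 1) the outputs $e_i(x)\in\R^n$ form a $C^2$-diffeomorphism $e=(e_1,\dots,e_M)$ of $\R^{nM}$, and 2) each $h_i:\R^n\to\R$ is $C^2$ and concave, with bounded superlevel sets and a positive maximum.
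\end{assumption}

For instance, $e_i$ may be the position of agent $i$ relative to a weighted mean of its neighbors and fixed landmarks. The dependencies may contain cycles. By part 1), the outputs can take any values independently, so the tasks never conflict.

\begin{definition}[Compositionality]
Given \eqref{eq:sys} and $e$, the law \eqref{eq:law} is compositional if the solution exists and obeys \eqref{eq:funnel} for all $t\ge0$, for all tasks as in Assumption \ref{ass:2}, all initial states, all admissible funnels, and all bounded disturbances.
\end{definition}

\begin{problem}
A) For given tasks and funnels, locate the critical events of \eqref{eq:law}. B) Under Assumption \ref{ass:2}, find a necessary and sufficient condition for compositionality. C) When it fails, decide whether other static local laws can do better.
\end{problem}

\section{Proposed Problem Solution}
\label{sec:sol}

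Part A is treated in Section \ref{sec:A} and part B in Sections \ref{sec:B} and \ref{sec:C}. Section \ref{sec:D} treats part C for linear outputs.

\subsection{Standoffs and Critical Events}
\label{sec:A}

\begin{definition}[Standoff]
A point $p\in\partial\Omega$ is a standoff if $J(p)$ is blocking for $R(p)$. It is a minimal standoff if $J(p)$ is a minimal blocking set.
\end{definition}

For example, suppose $J(p)=\{1,2\}$ and $R_{11},R_{22}>0$. Then $p$ is a standoff exactly if $R_{12},R_{21}<0$ and $R_{12}R_{21}\ge R_{11}R_{22}$.

\begin{theorem}\label{thm:1}
Consider \eqref{eq:fs}. Let $\mathcal K$ be a compact set without standoffs, let $\mathcal K_0\subset\mathcal K\cap\Omega$ be compact, and let $W\ge0$. There is an $\eta>0$ such that every solution that starts in $\mathcal K_0$ and has $\|w(t)\|\le W$ satisfies $\min_ky_k\ge\eta$ for as long as it remains in $\mathcal K$. In particular, a solution that ends in a critical event has a standoff as an accumulation point.
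\end{theorem}
\begin{proof}
Let $\mathcal R$ be the closure of the set of all points that these solutions visit before first leaving $\mathcal K$. It is compact, so it suffices to show $\mathcal R\subset\Omega$. Suppose this is false. In Step A, we construct a function $V$ that vanishes on a nonempty part of $\mathcal R$. In Step B, we show that $V$ is bounded away from zero on $\mathcal R$.

Step A: Among the sets $J(p)$ with $p\in\mathcal R$, choose one that is maximal under inclusion and call it $J$. It is nonempty. The set
\[
Z:=\{p\in\mathcal R: y_k(p)=0\text{ for all }k\in J\}
\]
is nonempty and compact, and $J(p)=J$ on $Z$ by maximality.

No $p\in Z$ is a standoff. By Lemma \ref{lem:ville} and scaling, there is an $\omega^p>0$ such that all entries of $(\omega^p)^TR_J(q)$ exceed $1$ at $q=p$, and hence for all $q$ in a neighborhood of $p$. Cover $Z$ by finitely many of these neighborhoods. Take smooth functions $\chi_p\ge0$ supported in them, whose sum is at most $1$ everywhere and equal to $1$ on $Z$. Set
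\[
\omega:=\sum_p\chi_p\omega^p+\Big(1-\sum_p\chi_p\Big)\mathbf 1,\qquad V:=\sum_{k\in J}\omega_ky_k .
\]
Then $\omega>0$. On $\mathcal R$, the function $V$ is therefore nonnegative and vanishes exactly on $Z$. The terms $y_k\nabla\omega_k$ vanish on $Z$, so
\[
\nabla V^Td_j=(\omega^TR_J)_j>1\quad\text{on $Z$, for all }j\in J .
\]

Step B: The compact sets $\mathcal R_\varepsilon:=\{q\in\mathcal R:V(q)\le\varepsilon\}$ decrease to $Z$ as $\varepsilon\to0$. Hence there are $\varepsilon_0,c_0>0$ such that $\mathcal R_{\varepsilon_0}$ is disjoint from $\mathcal K_0$ and, on $\mathcal R_{\varepsilon_0}$,
\[
\nabla V^Td_j\ge1\ \ (j\in J),\qquad y_j\ge c_0\ \ (j\notin J).
\]
On this set, the terms of $\dot V$ that come from $\partial_tV$, $f$, $w$, and the indices $j\notin J$ are bounded in total by a constant $c_1$. On $\mathcal R_\varepsilon$ we have $y_j\le\varepsilon/\min_{\mathcal R}\omega_j$ for $j\in J$. For small $\varepsilon\le\varepsilon_0$, this gives $\beta_j(y_j)\ge c_1+1$ for all $j\in J$. Consequently, $\dot V\ge1$ for almost all times at which one of our solutions lies in $\mathcal R_\varepsilon$. Every solution starts with $V>\varepsilon$ and so cannot reach $V<\varepsilon$. Thus $V\ge\varepsilon$ on $\mathcal R$, which contradicts $Z\ne\emptyset$.

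For the last claim, take $\mathcal K$ to be the closure of the trajectory. If it contained no standoff, the solution would stay in a compact subset of $\Omega$.
\end{proof}

\begin{corollary}\label{cor:1}
Let the funnels be admissible and let $\Omega$ be bounded on bounded time intervals. If the matrix \eqref{eq:R} gives no standoff with $t\ge0$, then \eqref{eq:law} achieves $\rho^{\phi_i}\ge r_i$ for all $i$ and all bounded disturbances. The solution exists for all $t\ge0$. On each bounded interval, the inputs are bounded uniformly over $\|w(t)\|\le W$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:1} to $\mathcal K=\overline\Omega\cap\{0\le t\le T\}$ for every $T$.
\end{proof}

Corollary \ref{cor:1} needs neither concavity nor Assumption \ref{ass:2}. We now turn to the converse. The next lemma is stated in a form that also covers the laws of Section \ref{sec:D}.

\begin{lemma}\label{lem:trap}
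Let $y_k$, $k\in J$, be $C^1$ near $p$ with $y_k(p)=0$. Consider a system that, near $p$, has the domain $\{y_k>0\text{ for all }k\in J\}$ and the form
\[
\dot x=\tilde f(q)+\sum_{j\in J}\kappa_j(q)d_j(q).
\]
Assume that $\tilde f$ is bounded, and that $\kappa_j(q)\to\infty$ and $d_j(q)\to d_j^*$ as $q\to p$. If some $\omega>0$ satisfies $\sum_k\omega_k\nabla y_k(p)^Td_j^*<0$ for all $j\in J$, then every solution that starts close enough to $p$ stays in a prescribed neighborhood of $p$ and ends in a critical event.
\end{lemma}
\begin{proof}
Let $V:=\sum_k\omega_ky_k$. On every sufficiently small ball around $p$, we have $\dot V\le-c_0\sum_j\kappa_j$ and $\|\dot q\|\le c_1\sum_j\kappa_j$ for constants $c_0,c_1>0$. Since $V>0$ on the domain, a solution from $q_0$ travels a length of at most $c_1V(q_0)/c_0$ before leaving the ball. This bound tends to zero as $q_0\to p$, so for $q_0$ close to $p$ the solution never leaves the ball. Time is a coordinate of $q$, so the lifetime is finite.
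\end{proof}

\begin{theorem}\label{thm:2}
Let $p$ be a minimal standoff of \eqref{eq:fs}. Assume that the gradients $\nabla y_k(p)$, $k\in J(p)$, are linearly independent and that $\beta_k=-\ln$ for $k\in J(p)$. Then every neighborhood of $p$ contains a solution, for some bounded disturbance, that ends in a critical event.
\end{theorem}
\begin{proof}
Let $p=(x^*,T)$ and $J:=J(p)$. In case 1) of Lemma \ref{lem:min}, Lemma \ref{lem:trap} applies with $w=0$.

In case 2), scale $\lambda$ so that all $\lambda_k\ge1$, and put $d:=\sum_{k\in J}\lambda_kd_k(p)$. Then $\nabla y_k(p)^Td=0$ for all $k\in J$. The Gram matrix of these gradients is invertible. The implicit function theorem hence gives $C^2$ functions $c_j(\eta,s,t)$, defined near $(0,0,T)$ and zero there, such that
\[
X(\eta,s,t):=x^*+sd+\sum_{j\in J}c_j(\eta,s,t)\nabla y_j(p)
\]
satisfies $y_k(X(\eta,s,t),t)=\eta_k$ for $k\in J$. Differentiating this identity in $s$ shows $\partial_sX(0,0,T)=d$.

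For small $\tau:=T-t>0$, define $x(t):=X(\eta,s,t)$ with
\[
\eta_k:=\tau^{\lambda_k},\qquad s:=\tau\ln\tau-\tau .
\]
This curve lies in $\Omega$ and tends to $p$. Here $\dot\eta$ is bounded, $\dot s=\ln(1/\tau)$, and $(\eta,s,t)$ is within $O(\tau\ln(1/\tau))$ of $(0,0,T)$. Moreover, $\beta_k(y_k)=\lambda_k\ln(1/\tau)$ for $k\in J$. Since $\partial_sX$ and $d_k$ are locally Lipschitz and $\tau\ln^2(1/\tau)$ is bounded,
\begin{align*}
\dot x&=\ln(1/\tau)\,d+O(1),\\
f+\sum_{k=1}^K\beta_k(y_k)d_k&=\ln(1/\tau)\,d+O(1).
\end{align*}
The difference of the two left-hand sides is a bounded disturbance. For it, $x(t)$ solves \eqref{eq:fs} and reaches $\partial\Omega$ at time $T$.
\end{proof}

\begin{remark}
In case 1), no other choice of gains helps. Replace $\beta_k(y_k)$, $k\in J$, by any locally integrable signals $\kappa_k(t)\ge0$. Let $V$ be as in Lemma \ref{lem:trap} and let $w$ be a large constant multiple of $-\nabla V(p)$. Near $p$ we then have $\dot V\le-c_0(1+\sum_k\kappa_k)$ and $\|\dot q\|\le c_1(1+\sum_k\kappa_k)$. A solution that starts close enough to $p$ therefore reaches $V<0$, so it leaves a funnel.
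\end{remark}

\subsection{An Exact Condition for Global Satisfaction}
\label{sec:B}

Under Assumption \ref{ass:2}, define the interaction matrix $\Gamma(x)$ by its $n\times n$ blocks
\[
\Gamma_{ij}:=\frac{\partial e_i}{\partial x_j}\,H_j\,\Big(\frac{\partial e_j}{\partial x_j}\Big)^T .
\]
It depends on neither the tasks nor the drifts $f_i$. With the inward normals $\nu_i:=\sigma_i\nabla h_i(e_i)$, equation \eqref{eq:R} becomes
\begin{equation}\label{eq:RG}
R_{ij}=\nu_i^T\Gamma_{ij}\nu_j/\gamma_i .
\end{equation}

\begin{theorem}\label{thm:3}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the law \eqref{eq:law} is compositional if and only if $\Gamma(x)$ is a block P-matrix for every $x$. More precisely:
\begin{enumerate}
\item If the condition holds, then the conclusions of Corollary \ref{cor:1} hold for all tasks and all admissible funnels.
\item If it fails at one state, then some tasks $G_{[0,1]}(\|e_i-c_i\|^2\le5)$, initial state, admissible funnels, and bounded disturbance lead to a critical event before time $1$.
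\item If it fails and $\Gamma$ is constant, then for \emph{all} tasks, initial states, admissible funnels, and $T>0$, some bounded disturbance leads to a critical event before time $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Steps A, B, and C prove parts 1), 2), and 3).

Step A: On a bounded time interval, \eqref{eq:funnel} confines each $e_i$ to a bounded set, so $x$ is bounded as well. Let $p\in\partial\Omega$ and let $\lambda\ge0$ be a nonzero vector indexed by $J(p)$. For $i\in J(p)$ we have $h_i\le\rmax_i<\max h_i$, so $\nu_i\neq0$ by concavity. Put $z_i:=\lambda_i\nu_i$ for $i\in J(p)$ and $z_i:=0$ otherwise. Then $z\ne0$, so $z_i^T(\Gamma z)_i>0$ for some $i$, which must lie in $J(p)$. By \eqref{eq:RG},
\[
\gamma_i\lambda_i\,(R_{J(p)}\lambda)_i=z_i^T(\Gamma z)_i>0 .
\]
Hence $p$ is not a standoff, and Corollary \ref{cor:1} applies.

Step B: Suppose that $z\ne0$ satisfies $z_i^T(\Gamma(x^*)z)_i\le0$ for all $i$. For $i,j$ in the support of $z$, put $\hat z_i:=z_i/\|z_i\|$ and $\hat R_{ij}:=\hat z_i^T\Gamma_{ij}(x^*)\hat z_j$. The weights $\lambda_i=\|z_i\|$ show that the support is blocking for $\hat R$. Let $J$ be a minimal blocking subset.

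Take $h_i(e_i):=5-\|e_i-c_i\|^2$, $\rmax_i:=2$, $\gamma_i\equiv1$, and $r_i:=1$, so that the funnel is $1<h_i<2$. For $i\in J$, let $c_i:=e_i(x^*)+2\hat z_i$. At $x^*$ this gives $h_i=1$ and $\nu_i=4\hat z_i$. For $i\notin J$, choose $c_i$ so that $h_i=3/2$ at $x^*$. Then $p=(x^*,0)$ has $J(p)=J$ and $R_J=16\hat R_J$, so it is a minimal standoff. The gradients of its vanishing margins are independent because $e$ is a diffeomorphism. Theorem \ref{thm:2} gives a solution with lifetime less than $1$. The closed loop is time-invariant, so we may let this solution start at $t=0$. The funnels are admissible for its initial state.

Step C: Let $o_i$ maximize $h_i$. Along each ray from $o_i$, the function $h_i$ tends to $-\infty$ and has negative slope wherever it is below its maximum. The directions $(e_i-o_i)/\|e_i-o_i\|$, the errors $\xi_i$, and the time $t$ therefore define a $C^1$-diffeomorphism
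\[
\Omega\to\big(\mathbb S^{n-1}\times(-1,0)\big)^M\times\R .
\]
Let $\Omega_0$ be the component of $\Omega$ that contains $(x(0),0)$. By the product structure, every point of $\Omega_0$ with $t>0$ is joined to $(x(0),0)$ by the graph of a $C^1$ curve in $\Omega$. It is hence reached under some bounded disturbance.

Take $J$ and $\hat z_i$ from Step B, and fix the time $T/2$. For $i\in J$, choose a boundary point of the funnel of agent $i$ at which $\nu_i$ is a positive multiple of $\hat z_i$. For $n\ge2$, where $\Omega_0=\Omega$, a minimizer of $\hat z_i^Te_i$ on $\{h_i\ge\rmax_i-\gamma_i(T/2)\}$ is such a point. For $n=1$, take the appropriate end of the interval that belongs to $\Omega_0$. For $i\notin J$, choose an interior point of the corresponding component. These outputs determine a point $p\in\partial\Omega_0$, near which $\Omega$ and $\Omega_0$ coincide. Since $\Gamma$ is constant, $R_J(p)$ equals $\hat R_J$ up to positive row and column factors. So Theorem \ref{thm:2} gives a solution near $p$ that ends in a critical event. First steer the system to the initial point of this solution, and then apply its disturbance.
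\end{proof}

\begin{remark}
The failures in Theorem \ref{thm:3} are due to self-interest. Suppose that every agent also follows the gradient of each task in which it takes part, with the gain of that task. The directions become $\sigma_j\operatorname{diag}(H_1,\dots,H_M)\nabla\rho_j$. Under Assumption \ref{ass:2}, $R_{J(p)}$ is then a positive definite Gram matrix up to positive row factors, so there is no standoff. This requires the agents to know each other's tasks or to communicate.
\end{remark}

\subsection{Linear Couplings and the Role of the Dimension}
\label{sec:C}

In the rest of this section, $e_i=(Lx)_i$, where $L\in\R^{M\times M}$ is invertible and has a positive diagonal. Then $\Gamma_{ij}=L_{ij}L_{jj}H_j$. The dependency graph has an edge $i\to j$ if $i\neq j$ and $L_{ij}\ne0$. If nothing is known about the input matrices, even an arbitrarily weak cycle can cause failure.

\begin{corollary}\label{cor:2}
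Let $n\ge2$. The law \eqref{eq:law} is compositional for all $g_i$ that satisfy Assumption \ref{ass:1} if and only if the dependency graph has no directed cycle.
\end{corollary}
\begin{proof}
If there is no cycle and $z\ne0$, then some $i$ in the support of $z$ has no edge into that support. For this $i$, $z_i^T(\Gamma z)_i=L_{ii}^2z_i^TH_iz_i>0$.

Otherwise, take a shortest directed cycle. It has no chords. Choose pairwise linearly independent $\zeta_i\in\R^n$ on the cycle. There, $(L\zeta)_i=L_{ii}\zeta_i+L_{ij}\zeta_j$ with $j$ the successor of $i$, if we set $\zeta_i=0$ off the cycle. This vector is independent of $\zeta_i$, so there is a $z_i$ with $z_i^T\zeta_i=1$ and $z_i^T(L\zeta)_i=-1$. The matrix
\[
H_i:=L_{ii}^{-1}\big(\zeta_i\zeta_i^T+I-z_iz_i^T/\|z_i\|^2\big)
\]
is positive definite and satisfies $L_{ii}H_iz_i=\zeta_i$. Off the cycle, put $z_i:=0$ and $H_i:=I$. With $g_i:=H_i^{1/2}$ we get $\Gamma z=L\zeta$, so $\Gamma$ is not a block P-matrix. Theorem \ref{thm:3} now gives both directions.
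\end{proof}

Many cycles are harmless if the agents are \emph{isotropic}, i.e., $H_i=I$. An agent that knows $g_i$ can arrange this by using $g_i^TH_i^{-1}$ in place of $g_i^T$ in \eqref{eq:law}. For $C\in\R^{M\times M}$, let $\mu_n(C)$ be the largest $s\ge0$ for which some nonzero $v\in\R^{nM}$ satisfies
\[
\|(Cv)_i\|\ge s\|v_i\|\quad\text{for all }i.
\]
The maximum is attained by compactness. It is nondecreasing in $n$ and at most the spectral norm of $C$. We write
\[
\mu_n:=\mu_n(C)\quad\text{for}\quad C:=(I-L)(I+L)^{-1},
\]
and set $\mu_n:=\infty$ if $I+L$ is singular. The matrix $L$ is \emph{diagonally stable} if $\Lambda L+L^T\Lambda$ is positive definite for some positive diagonal $\Lambda$.

\begin{theorem}\label{thm:4}
For isotropic agents with $e_i=(Lx)_i$, the law \eqref{eq:law} is compositional if and only if $\mu_n<1$. Furthermore:
\begin{enumerate}
\item $\mu_1(C)$ and $\mu_2(C)$ are the structured singular values \cite{Doyle} of $C$ for real and for complex diagonal perturbations. We have $\mu_1<1$ if and only if $L$ is a P-matrix.
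\item Diagonal stability implies $\mu_n<1$. The converse holds if $M<(n+1)(n+2)/2$.
\item For every $n$ and $M=(n+1)(n+2)/2$, there is an $L$ with $\mu_n<1<\mu_{n+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescaling $z_j$ by $L_{jj}$ shows that $\Gamma$ is a block P-matrix if and only if
\begin{equation}\label{eq:LP}
\max_i z_i^T(Lz)_i>0\quad\text{for all nonzero }z\in\R^{nM}.
\end{equation}
If $I+L$ is singular, then $Lz=-z$ for some $z\ne0$ and \eqref{eq:LP} fails. Otherwise $v:=(I+L)z$ ranges over all nonzero vectors, $Cv=(I-L)z$, and
\begin{equation}\label{eq:cay}
\|v_i\|^2-\|(Cv)_i\|^2=4z_i^T(Lz)_i .
\end{equation}
So \eqref{eq:LP} is equivalent to $\mu_n<1$, and Theorem \ref{thm:3} gives the first claim.

1) Identify $\R^n$ with $\R$ or $\mathbb C$. For $s>0$, the inequalities $|(Cv)_i|\ge s|v_i|$ say that $v=\Delta Cv$ for a diagonal $\Delta$ with $|\Delta_{ii}|\le1/s$. Hence $1/\mu_n(C)$ is the least norm of a diagonal $\Delta$ with $\det(I-\Delta C)=0$, which is the definition of the structured singular value. For $n=1$, \eqref{eq:LP} is the P-property.

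2) Diagonal stability gives $\sum_i\Lambda_{ii}z_i^T(Lz)_i>0$ for $z\neq0$, hence \eqref{eq:LP}. If $L$ is not diagonally stable, then some positive semidefinite $X_0$ of trace one has $(LX_0)_{ii}\le0$ for all $i$ \cite{BBP}. Consider the positive semidefinite $X$ of trace one with $(LX)_{ii}=(LX_0)_{ii}$ for $i<M$. On this compact convex set, $(LX)_{MM}$ is minimized at an extreme point $X$. An extreme point of a set of positive semidefinite matrices defined by $M$ linear equations has a rank $k$ with $k(k+1)/2\le M$ \cite{Pat}. Thus $k\le n$, and $X_{ij}=z_i^Tz_j$ for some nonzero $z\in\R^{nM}$. Then $z_i^T(Lz)_i=(LX)_{ii}\le0$ for all $i$, so \eqref{eq:LP} fails.

3) Let $\theta_1,\dots,\theta_{n+1}$ be the standard basis of $\R^{n+1}$. Let $A$ be the matrix whose $M$ rows are the unit vectors $\theta_j$ and $(\theta_j+\theta_k)/\sqrt2$, $j<k$. Let $\Pi$ be the orthogonal projection onto the range of $A$, let $S$ be the cyclic shift on $\R^M$, and put $C_0:=S\Pi$.

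View $v\in\R^{mM}$ as an $M\times m$ matrix with rows $v_i$. Suppose $v\ne0$ and $\|(C_0v)_i\|\ge\|v_i\|$ for all $i$. Summing the squares shows that $\Pi v=v$ and that equality holds for each $i$. So $v=AY$ for some $(n+1)\times m$ matrix $Y$, and all rows of $v$ have the same norm $c>0$. By the choice of $A$, this forces $YY^T=c^2I$ and hence $m\ge n+1$. Conversely, $v=A$ satisfies the inequalities for $m=n+1$. Therefore $\mu_n(C_0)<1=\mu_{n+1}(C_0)$.

Choose $s>1$ with $s\mu_n(C_0)<1$ and put $C:=sC_0$. Since $\mu_1(C)<1$, neither $1$ nor $-1$ is an eigenvalue of $C$. So $L:=(I-C)(I+C)^{-1}$ is invertible and satisfies $(I-L)(I+L)^{-1}=C$. By \eqref{eq:cay} it is a P-matrix, so its diagonal is positive.
\end{proof}

\begin{remark}
A linear matrix inequality thus decides compositionality for up to five agents in the plane and up to nine in $\R^3$. With one more agent, diagonal stability is no longer necessary. The rank argument in part 2) is used for the complex structured singular value in \cite{Tro}. For general $M$, deciding compositionality is co-NP-complete already for $n=1$, since recognizing P-matrices is \cite{Cox}.
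\end{remark}

\subsection{Other Local Laws and the Role of a Shared Frame}
\label{sec:D}

Let now $g_i=I$. Agent $i$ measures and acts in its own frame, given by a constant orthogonal matrix $Q_i$ (reflections are allowed). It applies
\begin{equation}\label{eq:local}
u_i=Q_iU_i(Q_i^Te_i,t).
\end{equation}
The \emph{local law} $U_i$ is locally Lipschitz on an open set $\mathcal D_i\subset\R^n\times\R$ that is bounded on bounded time intervals. This set is the agent's funnel. The law may be designed with full knowledge of $L$ and of all tasks, but not of the frames.

\begin{definition}[Regular Wall]\label{def:wall}
The law $U_i$ has a regular wall at time $T$ if the slice of $\mathcal D_i$ at $T$ is connected and there is a point $p_i=(e_i^*,T)$ with two properties. First, $\mathcal D_i=\{y_i>0\}$ near $p_i$ for a $C^1$ function $y_i$ with $y_i(p_i)=0$. Second, as $p_i$ is approached within $\mathcal D_i$, we have $\|U_i\|\to\infty$ and $U_i/\|U_i\|\to d_i^*$, where $\nabla y_i(p_i)^Td_i^*>0$.
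\end{definition}

Only one boundary point is constrained. The funnel need not be convex, the push need not be normal to it, and the gain may grow at any rate. The law \eqref{eq:law}, restricted to a component of its funnel, has a regular wall at every time.

\begin{theorem}\label{thm:5}
Let $e_i=(Lx)_i$ and $g_i=I$.
\begin{enumerate}
\item Let $\mu_n>1$, and let $U_1,\dots,U_M$ have regular walls at a time $T>0$. Then there are frames $Q_i$ such that, for every initial state in the funnels and every $T'>T$, some bounded disturbance leads to a critical event before $T'$.
\item Let $\mu_1<1$ and $Q_i=I$ for all $i$. Consider any tasks as in Assumption \ref{ass:2} and any $r_i\in(0,\max h_i)$, with $\rho_i(x(0))>r_i$ if $t_i^*=0$. Then there are local laws with regular walls that achieve $\rho^{\phi_i}\ge r_i$ for all $i$ and all bounded disturbances. The law $U_i$ is built from $\phi_i$, $r_i$, and $e_i(x(0))$ alone.
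\end{enumerate}
\end{theorem}
\begin{proof}
Steps A and B prove part 1), and Step C proves part 2).

Step A: There is a $z\ne0$ with $z_i^T(Lz)_i<0$ whenever $z_i\ne0$. This is clear if $I+L$ is singular. Otherwise, take $v$ attaining $\mu_n$ and $z:=(I+L)^{-1}v$. If $v_i\ne0$, the claim follows from \eqref{eq:cay}. If $v_i=0$, then $(Lz)_i=-z_i$.

Let $\nu_i:=\nabla y_i(p_i)$. For $i$ in the support of $z$, put $\hat z_i:=z_i/\|z_i\|$, take an orthogonal $Q$ with $Qd_i^*=\hat z_i$, and let $Q':=(2\hat z_i\hat z_i^T-I)Q$. Then $Q'$ is orthogonal, $Q'd_i^*=\hat z_i$, and
\[
Q\nu_i+Q'\nu_i=2(\nu_i^Td_i^*)\hat z_i .
\]
The right-hand side has a negative inner product with $(Lz)_i$. We can hence choose $Q_i\in\{Q,Q'\}$ with $(Q_i\nu_i)^T(Lz)_i<0$. The remaining frames are arbitrary. The weights $\lambda_j=\|z_j\|$ now show that the support of $z$ is strictly blocking for
\[
R_{ij}:=L_{ij}(Q_i\nu_i)^TQ_jd_j^* .
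\]
Lemma \ref{lem:min} gives a subset $J$ and an $\omega>0$ with $\omega^TR_J<0$.

Step B: Since $L$ is invertible, there is an $x^*$ such that $(Q_i^Te_i(x^*),T)$ equals $p_i$ for $i\in J$ and lies in $\mathcal D_i$ for $i\notin J$. Lemma \ref{lem:trap} applies at $(x^*,T)$ with the margins $y_i(Q_i^Te_i,t)$ and the gains $\kappa_i=\|U_i\|$, $i\in J$. Thus the closed-loop domain contains a point $(\bar x,T)$ from which the undisturbed solution ends in a critical event before $T'$.

It remains to reach this point. Let $x(t)$ be the undisturbed solution from the given initial state. If it does not exist on $[0,T]$, it already ends in a critical event. Otherwise, note that the slice of the closed-loop domain at $T$ is open and connected. Take a $C^1$ path $\pi$ in it with $\pi(0)=x(T)$ and $\pi(1)=\bar x$. On $[T-\delta,T]$, replace $x(t)$ by
\[
x(t)-x(T)+\pi\big((t-T+\delta)/\delta\big).
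\]
For small $\delta>0$, the resulting Lipschitz curve lies in the domain. It is therefore a solution for a bounded disturbance, and it ends at $\bar x$.

Step C: Choose $c_i^*$ with $h_i(c_i^*)>r_i$, taking $c_i^*=e_i(x(0))$ if $t_i^*=0$. Choose $\delta_i>0$ so that $h_i>r_i$ on the cube with center $c_i^*$ and half-width $\delta_i$. Let $c_i(t)$ be smooth with $c_i(0)=e_i(x(0))$ and $c_i(t)=c_i^*$ for $t\ge t_i^*$. In each coordinate $k$, use the standard componentwise law
\begin{equation}\label{eq:box}
u_{ik}=\ln\frac{\delta_i-(e_{ik}-c_{ik}(t))}{\delta_i+(e_{ik}-c_{ik}(t))}.
\end{equation}
It has a regular wall at the center of each face of the moving cube. The closed loop is a funnel system with the margins $\delta_i+\sigma_{ik}(e_{ik}-c_{ik})$, $\sigma_{ik}=\pm1$. The corresponding direction is $\sigma_{ik}$ times the unit vector of $x_{ik}$.

At a boundary point, let $\lambda\ge0$ be nonzero and indexed by the vanishing margins. Put $z_{ik}:=\sigma_{ik}\lambda_{ik}$ for these margins and $z_{ik}:=0$ otherwise. Then
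\[
\lambda_{ik}(R\lambda)_{ik}=z_{ik}\sum_jL_{ij}z_{jk}.
\]
Choose $k$ with $(z_{1k},\dots,z_{Mk})\ne0$. Since $L$ is a P-matrix, the right-hand side is positive for some $i$. So there is no standoff. By Theorem \ref{thm:1}, each $e_i$ stays in its cube for all $t\ge0$, and hence $\rho_i>r_i$ for $t\ge t_i^*$.
\end{proof}

The gradient law \eqref{eq:law} takes the same form in every frame. Apart from the borderline case $\mu_n=1$, it therefore works on every network on which some laws with regular walls work for all frames. When $\mu_1<1<\mu_n$, a shared frame makes a strict difference.

\section{Examples}
\label{sec:ex}

\begin{example}[A Ring of Three Agents]
Let $g_i=I$ and $e_i=x_i+ax_{i+1}$ with $a\ge0$ and indices modulo $3$. The principal minors of $L$ are $1$ and $1+a^3$. On a line, \eqref{eq:law} is hence compositional for every $a$. This includes $a>2$, where $-L$ has eigenvalues with real part $a/2-1>0$, so that $\dot x_i=-ke_i$ is unstable for every $k>0$.

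In the plane, $L+L^T$ is positive definite for $a<2$. Three unit vectors $z_i$ at mutual angles of $120^\circ$ give $z_i^T(Lz)_i=1-a/2$. So \eqref{eq:law} is compositional exactly for $a<2$. For $a>2$ we have $\mu_2>1$ by \eqref{eq:cay}. Then all laws with regular walls at a common time fail for some frames, whereas \eqref{eq:box} succeeds in a shared frame.
\end{example}

\begin{example}[Repairs Need Not Terminate]
Let $n=1$, $\dot x_i=u_i$, and $\phi_i=G_{[0,1]}(\rho_i\ge0)$ with
\begin{align*}
\rho_1&=1-(x_1-2x_2)^4-x_2^4,\\
\rho_2&=1-(x_2-2x_1)^4-x_1^4 .
\end{align*}
Both functions are concave with bounded superlevel sets and maximum $1$, as required in \cite{LD}. Start at $x_1=x_2=3^{-1/4}$. There $\rho_i=1/3$, so standing still satisfies both tasks. Use the constant funnels $1/4<\rho_i<3/4$ with $r_i=1/4$.

By symmetry, $x_1=x_2=s$ along the solution. Then $\rho_i=1-2s^4$ and $\dot s=4\kappa s^3$, where $\kappa$ is the logarithm in \eqref{eq:law}. Until the first critical event, $\kappa\ge\ln5$.

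Now apply the repair scheme of \cite{LD} with no first-stage attempts. The timing condition of the second stage fails, because both tasks are always-tasks on the same interval. With the parameters $\delta_i=1$ and $\sigma_i=2$ of \cite{LD}, each third-stage repair sets the upper boundary to $3$ and lowers the lower boundary by $1$. From then on, $\kappa\ge\ln(11/4)>1$. Thus $\dot s\ge4s^3$ throughout, and $s$ escapes to infinity by time $\sqrt3/8$. There are infinitely many repairs, and $r_i\to-\infty$. The lower bound on $r_i$ and the exclusion of Zeno behavior in Theorem 3 of the arXiv version of \cite{LD} hence need a further assumption.
\end{example}

\section{Conclusion}
\label{sec:con}

We determined when fully actuated agents can satisfy coupled STL tasks by following only their own robustness gradients. For arbitrary smooth tasks, critical events occur only at standoffs. For concave tasks on outputs that form a coordinate system, the exact condition is a pointwise block P-property. For linearly coupled isotropic agents, it becomes a structured singular value bound that depends on the dimension. Among static laws with regular walls, networks strictly beyond this bound can be handled only with information about the frames.

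The necessity results allow disturbances of any finite size, and they do not cover controllers with memory or communication. Sharp conditions for a given disturbance bound, for bounded inputs, and for underactuated agents are not addressed here.

\end{document}
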